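\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PV}{\mathcal{P}(\mathcal{V})}
\newcommand{\iPV}{{\rm int}(\mathcal{P}(\mathcal{V}))}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\dd}{\boldsymbol{\delta}}

\title{\LARGE\bf Mean-Field Controllability of Markov Chains on Strongly Connected Graphs with an Order-Optimal Number of Nonnegative Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

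\begin{document}
\maketitle

\begin{abstract}
The forward equation of a continuous time Markov chain on a strongly connected graph with $M$ vertices is known to be small-time globally controllable between strictly positive densities when each edge has its own control. We determine, up to absolute constants, how many controls this property requires. In our model the transition rates are fixed nonnegative linear combinations, chosen by the designer, of $m$ independent nonnegative inputs with no bound on their amplitude. We prove that, on every strongly connected directed graph, the least possible $m$ lies between $\beta/9$ and $4\beta$. Here $\beta$ is the least value of $s+r$ such that $s$ vertices can inform the whole graph in $r$ rounds of telephone calls. We also prove that $m\geq\log_2M-O(\log\log M)$ on every such graph, and that $\lceil\log_2M\rceil+2$ inputs suffice on complete graphs and hypercubes. The least number of inputs is of order $M^{1/3}$ on square grids, $M^{1/2}$ on directed cycles, and $M$ on stars. Our constructions reach every strictly positive target exactly, from any initial density and in any prescribed time, with one input active at a time.
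\end{abstract}

\section{INTRODUCTION}

A large group of identical robots can be allocated among tasks by letting each robot switch tasks at random and tuning the switching rates \cite{berman}. The task of one robot is then a continuous time Markov chain (CTMC) on a graph, and the allocation obeys the Kolmogorov forward equation. The resulting control problem does not grow with the number of robots. It does grow with the number of tasks, because a supervisor must provide a separate signal for each edge of the graph. It would be preferable to store a few behaviors on the robots, and to announce only which behavior to run and how fast.

Elamvazhuthi, Deshmukh, Kawski, and Berman \cite{part1} proved that, with one nonnegative input per edge, strong connectivity implies small-time global controllability in the interior of the probability simplex. This was later complemented by path tracking and asymptotic controllability to boundary points \cite{part2,automatica}, and extended to advection-diffusion-reaction systems \cite{adr}. More recently, Fern\'andez de Bobadilla et al.\ \cite{bobadilla} computed minimum times and reachable sets when all transitions are allowed and an $\ell_p$ norm of the exit rates is bounded. In these controllability results the rates are adjusted individually. An argument that uses single edges as inputs needs at least $M$ inputs on a graph with $M$ vertices. So does an argument in which the control vector fields positively span the tangent space of the simplex.

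This paper makes two contributions. First, we obtain the conclusion of \cite{part1} with at most $4\beta$ inputs, each shared by a set of edges, where $\beta$ is a multi-source version of the telephone broadcast time \cite{survey} of the graph. The saving can be exponential: on the complete graph, $\lceil\log_2M\rceil+2$ inputs replace $M(M-1)$. Second, we prove that no choice of fewer than $\beta/9$ rate matrices, driven by nonnegative inputs, gives global controllability. The construction is therefore optimal up to an absolute constant on every strongly connected graph. On complete graphs and hypercubes it is optimal up to a factor $1+o(1)$.

Graph-theoretic controllability criteria for bilinear systems, such as those in \cite{tsopelakos,zhangli}, rest on the Lie algebra generated by the control matrices. With nonnegative inputs the Lie algebra does not decide controllability, and our lower bound comes instead from the behavior of the system near the faces of the simplex. We borrow two ideas. The passage from approximate to exact controllability follows the scheme of Cannarsa and Sigalotti \cite{cannarsa}, in which the orbits are shown to have constant dimension and a proper foliation is then excluded. The lower bound uses Haxell's matching theorem \cite{haxell}, together with a minimal-counterexample argument of the kind used for minimally unsatisfiable formulas \cite{aharoni}. We are not aware of earlier work that relates controllability of the forward equation to broadcasting.

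\section{NOTATION}

Throughout, $\G=(\V,\E)$ is a strongly connected directed graph without loops, with $M\geq2$ vertices. An edge $(a,b)$ has \emph{tail} $a$ and \emph{head} $b$. The coordinate vectors of $\mathbb{R}^M$ are $\dd_v$, $v\in\V$. Their convex hull is the probability simplex $\PV$, and $\iPV$ is the set of its strictly positive points. For an edge $(a,b)$ and a set $F\subset\E$, let
\[
\B_{(a,b)}=(\dd_b-\dd_a)\dd_a^T,\qquad \B_F=\sum_{e\in F}\B_e .
\]

An \emph{$(s,r)$-schedule} consists of a map $\tau:\V\to\{0,\dots,r\}$ that vanishes on at most $s$ vertices, called \emph{seeds}, and a \emph{parent} $p(v)$ for every other vertex $v$, such that
\begin{itemize}
\item $(p(v),v)\in\E$ and $\tau(p(v))<\tau(v)$;
\item distinct non-seeds with the same parent have distinct values of $\tau$.
\end{itemize}
In words, the seeds know a message at time $0$, each informed vertex calls at most one out-neighbor per round, and $v$ is called in round $\tau(v)$. The informed set at most doubles in each round, so
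\begin{equation}\label{eq:double}
M\leq s\,2^r .
\end{equation}
We define
\[
\beta(\G)=\min\{s+r:\ \G\text{ has an $(s,r)$-schedule}\}.
\]

\section{PROBLEM FORMULATION}

Suppose that each agent jumps along the edge $e$ at rate $u_e(t)\geq0$. The density of the agents then satisfies $\dot\x=\sum_e u_e(t)\B_e\x$, which is the system studied in \cite{part1}. We require the rates to be generated by $m$ scalar inputs,
\[
u_e(t)=\sum_{k=1}^m q_{k,e}\,w_k(t),
\]
with constants $q_{k,e}\geq0$ that depend on neither the initial density nor the target. We call the matrices $\Q_k=\sum_e q_{k,e}\B_e$, $1\leq k\leq m$, an \emph{input family} on $\G$. The forward equation becomes
\begin{equation}\label{eq:sys}
\dot\x(t)=\sum_{k=1}^m w_k(t)\Q_k\x(t),\quad \x(0)=\x^0\in\PV .
\end{equation}
A control is \emph{admissible} if each $w_k$ is nonnegative and locally integrable. It is a \emph{switching control} if, in addition, it is piecewise constant with finitely many pieces and at most one $w_k$ is nonzero at any time.

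\begin{definition}
An input family is \textbf{globally controllable} if for all $T>0$ and all $\x^0,\y\in\iPV$, some admissible control gives $\x(T)=\y$. The least size of a globally controllable input family on $\G$ is denoted by $m^*(\G)$.
\end{definition}

In this language, the global controllability theorem of \cite{part1} says that the family $\{\B_e\}_{e\in\E}$ is globally controllable.

\begin{problem}\label{prob}
Given $\G$, determine the order of $m^*(\G)$, and construct a globally controllable input family whose size is of that order.
\end{problem}

\section{ANALYSIS}

\subsection{Controllability}

Given an input family, let $\Sigma$ be the semigroup of finite products of the stochastic matrices $\exp(t\Q_k)$, $t\geq0$. We write $\x\leadsto\y$ if $\y$ lies in the closure of $\Sigma\x$. This relation is reflexive, and it is transitive because the closure of $\Sigma\x$ is invariant under $\Sigma$. We first show that it is enough to work with this relation.

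\begin{proposition}\label{exact}
Suppose that $\x\leadsto\y$ for all $\x,\y\in\PV$. Then for every $T>0$, $\x^0\in\PV$, and $\y\in\iPV$, a switching control steers \eqref{eq:sys} from $\x^0$ to $\x(T)=\y$.
\end{proposition}

\begin{proof}
Since $\dd_a\leadsto\dd_b$ for all $a,b$, the rate matrix $\Q=\sum_k\Q_k$ is irreducible. It therefore has a stationary density $\boldsymbol{\pi}\in\iPV$, and for each $\x\in\PV$ the distance $\|\exp(t\Q)\x-\boldsymbol{\pi}\|_1$ is nonincreasing and tends to zero.

Let $\mathfrak g$ be the matrix Lie algebra generated by the $\Q_k$. Its elements have zero column sums, so $\mathfrak g\x$ is a subspace of the tangent space of the simplex. For $\mathbf P\in\Sigma$ we have $\mathbf P\mathfrak g\mathbf P^{-1}=\mathfrak g$, and hence $\dim\mathfrak g\mathbf P\x=\dim\mathfrak g\x$. Rank is lower semicontinuous, so $\x\leadsto\y$ implies $\dim\mathfrak g\y\leq\dim\mathfrak g\x$. Thus $\x\mapsto\mathfrak g\x$ is an involutive distribution of constant rank on $\iPV$.

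Suppose that this rank is less than $M-1$. By the Frobenius theorem, on a small $\ell^1$ ball in $\iPV$ centered at $\boldsymbol{\pi}$ there is a nonconstant smooth function that is constant along the flow of $\Q$. This is impossible, because that flow preserves the ball and takes each of its points to $\boldsymbol{\pi}$ in the limit. So the rank is $M-1$.

Krener's theorem \cite{krener} states that if a family of smooth vector fields has full Lie rank near a point, then the set reached from that point by finitely many forward flows has interior points arbitrarily close to it. Apply it at $\y$ to the fields $\x\mapsto-\Q_k\x$. We obtain a nonempty open set $O\subset\iPV$ such that $\y\in\Sigma\x$ for all $\x\in O$. The dense set $\Sigma\x^0$ meets $O$, so
\[
\y=\exp(t_n\Q_{k_n})\cdots\exp(t_1\Q_{k_1})\,\x^0
\]
for some $t_j\geq0$. Divide $[0,T]$ into $n$ equal intervals. On the $j$th interval, set $w_{k_j}=nt_j/T$ and set the other inputs to zero.
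\end{proof}

The construction uses two elementary moves.
\begin{itemize}
\item \emph{Release.} If $\B_{(a,b)}$ is in the family, then $\x\leadsto\x+\alpha(\dd_b-\dd_a)$ for every $\alpha\in[0,x_a]$.
\item \emph{Flush.} Suppose that $\B_F$ is in the family, $F$ has no directed cycle, and no two edges of $F$ have the same tail. Then $\x\leadsto\lim_{t\to\infty}\exp(t\B_F)\x$. This limit moves the mass at each vertex to the end of the maximal path in $F$ that starts there.
\end{itemize}
A flush acts on all the edges of $F$, but an edge with an empty tail has no effect. Hence one input can serve many edges, provided that only one of their tails is occupied at a time. We arrange this by filling the vertices in the reverse of the order in which a schedule informs them.

Fix an $(s,r)$-schedule. Extend $p$ to a map $\V\to\V$ by choosing an in-neighbor $p(v)$ of each seed $v$. We say that $Z\subset\V$ \emph{feeds} a set $D\subset\V\setminus Z$ if
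\begin{itemize}
\item $p(D)\subset D\cup Z$;
\item every $v\in D$ has an iterate $p^j(v)$ in $Z$;
\item every $v\in D$ with $p(v)\in Z$ is a seed.
\end{itemize}
Let $\mathcal Q(D)$ consist of the matrices $\B_{(p(v),v)}$ for the seeds $v\in D$, and the matrices $\B_{F_t}$ for $1\leq t\leq r$, where
\[
F_t=\{(p(v),v):\ v\in D,\ \tau(v)=t\}.
\]

\begin{lemma}\label{feed}
Suppose that $Z$ feeds $D$ and that the input family contains $\mathcal Q(D)$. Then for every $\y\in\PV$ there is $\x\in\PV$ such that $\x\leadsto\y$, $\x$ vanishes on $D$, and $\x$ agrees with $\y$ outside $D\cup Z$.
\end{lemma}

\begin{proof}
For $v\in D\cup Z$, let $d(v)$ be the least $j\geq0$ with $p^j(v)\in Z$. We use induction on the sum of $d(v)$ over those $v\in D$ with $y_v>0$. If the sum is zero, take $\x=\y$.

Otherwise, choose $v\in D$ with $y_v>0$ and with $\tau(v)$ as small as possible. For $a\in\V$ let
\[
\y^a=\y+y_v(\dd_a-\dd_v).
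\]
Follow parents from $v$ to the first seed. This gives a path $v_0,\dots,v_n=v$ in $D$, with $n\geq0$, in which $v_{i-1}=p(v_i)$ and only $v_0$ is a seed. Let $z=p(v_0)$. Then $z\in D\cup Z$ and $d(z)<d(v)$. A release gives $\y^z\leadsto\y^{v_0}$.

Let $1\leq i\leq n$ and $t=\tau(v_i)$. The heads of $F_t$ have time $t$. Its tails are distinct, lie in $D$, and have times less than $t\leq\tau(v)$. So the edges of $F_t$ are pairwise disjoint, and $\y$ vanishes at all their tails by the choice of $v$. In $\y^{v_{i-1}}$ the only occupied tail is therefore $v_{i-1}$, which carries mass $y_v$. A flush gives $\y^{v_{i-1}}\leadsto\y^{v_i}$.

Hence $\y^z\leadsto\y^v=\y$. The density $\y^z$ agrees with $\y$ outside $D\cup Z$ and has a smaller sum, so the induction hypothesis applied to $\y^z$ finishes the proof.
\end{proof}

The vertices of $Z$ store the mass that has not yet been delivered, so they cannot also be tails of the shared inputs. In a general graph, a storage vertex may have many children of its own. We deal with this by using two storage sets in succession.

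\begin{proposition}\label{upper}
There is an input family satisfying the hypothesis of Proposition \ref{exact} whose size is at most
\begin{enumerate}
\item $4s+2r-1$, if $\G$ has an $(s,r)$-schedule;
\item $M$, for every $\G$;
\item $\lceil\log_2M\rceil+2$, if $\G$ is a complete graph or a bidirected hypercube.
\end{enumerate}
\end{proposition}

\begin{proof}
For any vertex $o$, strong connectivity gives a spanning tree $F$ directed toward $o$. A flush with $\B_F$ shows that $\x\leadsto\dd_o$ for all $\x\in\PV$. At the cost of this one input, it suffices to arrange that $\dd_o\leadsto\y$ for all $\y\in\PV$.

1) Let $C_1,\dots,C_q$ be the cycles of the extended map $p$. Each has at least two vertices, since $\G$ has no loops. Each $C_i$ contains a seed $\rho_i$, since $\tau$ decreases from a non-seed to its parent. Thus $1\leq q\leq s$. Put
\[
z_i=p(\rho_i),\qquad z_i'=p(z_i),
\]
and let $Z=\{z_1,\dots,z_q\}$ and $Z'=\{z_1',\dots,z_q'\}$. Reset $\tau(z_i)=0$ for each $i$, leaving $p$ unchanged. The result is a schedule with at most $s+q$ seeds.

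The sequence $v,p(v),p^2(v),\dots$ enters $Z$ for every $v$. Let $D$ be the set of $v\notin Z$ for which the term just before the first entry is one of the $\rho_i$, and let $D'=\V\setminus D$. If $v\in D$, then either $p(v)\in D$, or $v$ is a seed $\rho_i$ and $p(v)=z_i$. So $Z$ feeds $D$.

The sequence that starts at $z_i'\neq z_i$ runs around $C_i$ and enters $Z$ from $\rho_i$. Hence $Z'\subset D$. If $v\in D'\setminus Z$, then $p(v)\in D'$. If $v=z_i$, then $v$ is a seed and $p(v)=z_i'$. So $Z'$ feeds $D'$.

Include $\mathcal Q(D)$ and $\mathcal Q(D')$ in the family. Together they have at most $s+q+2r$ members. Given $\y$, apply Lemma \ref{feed} first to $D$ and then to $D'$. This gives $\y''\leadsto\y'\leadsto\y$, where $\y'$ vanishes on $D$ and $\y''$ is supported in $Z'$.

It remains to reach $\y''$ from $\dd_o$, where we take $o=z_1'$. For each $z\in Z'\setminus\{o\}$, choose a shortest path from $o$ to $z$, and let $a(z)$ be its last vertex in $Z'$ before $z$. Add two inputs: $\B_e$ for the first edge $e$ of the subpath from $a(z)$ to $z$, and $\B_F$ for the set $F$ of its remaining edges. No tail of $F$ is in $Z'$. Thus, for every $\x\in\PV$ supported in $Z'$, a release and a flush give
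\[
\x+x_z(\dd_{a(z)}-\dd_z)\leadsto\x .
\]
The vertex $a(z)$ is closer to $o$ than $z$ is. Starting with $\x=\y''$ and treating the vertices $z$ in order of decreasing distance from $o$, we obtain $\dd_o\leadsto\y''$. The total number of inputs is at most
\[
1+(s+q+2r)+2(q-1)\leq4s+2r-1 .
\]

2) Make every vertex a seed, with $r=0$. On $\V\setminus\{o\}$, let $p$ be the parent map of a spanning tree directed away from $o$. Then $\{o\}$ feeds $\V\setminus\{o\}$, and Lemma \ref{feed} gives $\dd_o\leadsto\y$ with $M-1$ inputs.

3) Label the vertices $0,\dots,M-1$, using the binary coordinates in the case of the hypercube. Let $0$ be the only seed. For $2^{t-1}\leq v<2^t$, set $\tau(v)=t$ and $p(v)=v-2^{t-1}$. This is a $(1,r)$-schedule with $r=\lceil\log_2M\rceil$. The vertex $o=2^{r-1}$ is an in-neighbor of $0$ and is not the parent of any non-seed. With $p(0)=o$, the set $\{o\}$ feeds $\V\setminus\{o\}$, and Lemma \ref{feed} gives $\dd_o\leadsto\y$ with $r+1$ inputs.
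\end{proof}

\subsection{Optimality}

We now consider an arbitrary input family $\Q_1,\dots,\Q_m$, with no restriction on the supports or the sizes of its coefficients. Our aim is to extract a schedule from it whenever it is globally controllable. Define
\[
\E_k=\{e:q_{k,e}>0\},\qquad N_k(v)=\{b:(v,b)\in\E_k\}.
\]
For $X\subset\V$, let $I(X)$ be the set of indices $k$ such that every edge of $\E_k$ has its tail in $X$. The following lemma describes an obstruction to approaching a face of the simplex.

\begin{lemma}\label{barrier}
Let $\V$ be the disjoint union of sets $X$, $A$, and $W$, with $A\neq\emptyset$. Suppose that
\begin{enumerate}
\item for each $k\notin I(X)$, some edge of $\E_k$ has its tail in $A$ and its head outside $A$;
\item for each $k\in I(X)$ and $v\in X$, if $N_k(v)$ meets $A$, then it also meets $W$.
\end{enumerate}
Let $\y$ be the uniform density on $A$. Then from any $\x^0\neq\y$, some neighborhood of $\y$ in $\PV$ cannot be reached at any time by admissible controls. In particular, the family is not globally controllable.
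\end{lemma}

\begin{proof}
Let $\Pi$ be the projection onto the coordinates in $A$. For a constant $L\geq1$, define the linear function
\[
\ell(\x)=\sum_{v\in X}x_v+L\sum_{v\in W}x_v .
\]
Write $q_k(v,Y)$ for the sum of $q_{k,e}$ over the edges from $v$ into $Y$. For $k\in I(X)$ and $v\in X$,
\begin{align*}
\ell(\Q_k\dd_v)&=(L-1)\,q_k(v,W)-q_k(v,A),\\
\|\Pi\Q_k\dd_v\|_1&=q_k(v,A).
\end{align*}
By 2), we can fix $L$ so large that the first quantity is at least the second for all such $k$ and $v$. For $k\in I(X)$ and $v\notin X$ we have $\Q_k\dd_v=\mathbf 0$. Hence $\|\Pi\Q_k\x\|_1\leq\ell(\Q_k\x)$ for all $k\in I(X)$ and $\x\in\PV$.

For $k\notin I(X)$, condition 1) gives
\[
\ell(\Q_k\y)=\frac1{|A|}\sum_{a\in A}\big(q_k(a,X)+L\,q_k(a,W)\big)>0 .
\]
By continuity, there are $C\geq1$ and $\varepsilon>0$ such that
\begin{equation}\label{eq:dom}
\|\Pi\Q_k\x\|_1\leq C\,\ell(\Q_k\x)
\end{equation}
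for every $k$ and every $\x\in\PV$ with $\|\x-\y\|_1<\varepsilon$.

Now define
\[
h(\x)=C\,\ell(\x)+\|\Pi(\x-\y)\|_1 .
\]
Then $h(\y)=0$, and $h(\x)\geq\|\x-\y\|_1$ on $\PV$. Along a solution of \eqref{eq:sys}, the function $h(\x(t))$ is absolutely continuous. At almost every time at which it is less than $\varepsilon$, inequality \eqref{eq:dom} gives
\[
\frac{d}{dt}h(\x)\geq\sum_k w_k\big(C\,\ell(\Q_k\x)-\|\Pi\Q_k\x\|_1\big)\geq0 .
\]
Therefore $h(\x(t))\geq\min\{h(\x^0),\varepsilon\}>0$ for all $t$. This excludes a neighborhood of $\y$, and every such neighborhood contains points of $\iPV$.
\end{proof}

Finding a set $A$ as in Lemma \ref{barrier} is a problem of choosing disjoint representatives. Let $\F_j$ be finitely many finite families of nonempty sets. For a set $J$ of indices, a \emph{cover} of $J$ is a set that meets every member of $\F_j$ for every $j\in J$. Let $\kappa(J)$ be the least size of a cover. Besides Hall's marriage theorem, we use the following case of a theorem of Haxell.

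\begin{theorem}[Haxell \cite{haxell}]\label{hax}
Suppose that every member of every $\F_j$ has at most two elements, and that $\kappa(J)>3(|J|-1)$ for every nonempty $J$. Then one can choose a member of each $\F_j$ so that the chosen sets are pairwise disjoint.
\end{theorem}

The theorem is often stated for sets of exactly two elements. The two forms are equivalent, since adding a new private point to each singleton does not change $\kappa$.

Let $X\subsetneq\V$ and $U=\V\setminus X$. We associate two kinds of \emph{demands} with $X$. An \emph{input demand} is an index $k\notin I(X)$. A \emph{vertex demand} is a pair $(v,k)$ with $k\in I(X)$, $v\in X$, and $N_k(v)\cap U\neq\emptyset$. Each demand $j$ has a nonempty family $\F_j$ of nonempty subsets of $U$ and an integer weight $\omega_j$. We write $\omega(J)=\sum_{j\in J}\omega_j$. The family of a vertex demand is
\[
\F_{(v,k)}=\{\{b\}:\ b\in N_k(v)\cap U\}.
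\]
The remaining data are fixed by one of two rules. The first leads to the comparison with $\beta(\G)$, and the second to the sharp logarithmic bound.
\begin{itemize}
\item \emph{Rule 1.} Every demand has weight $3$, and
\[
\F_k=\{\{a,b\}\cap U:\ (a,b)\in\E_k,\ a\in U\}.
\]
\item \emph{Rule 2.} Vertex demands have weight $1$, input demands have weight $m+1$, and
\[
\F_k=\{\{a\}:\ (a,b)\in\E_k,\ a\in U\}.
\]
\end{itemize}

\begin{lemma}\label{step}
Suppose that the family is globally controllable, and let $X\subsetneq\V$. Under either rule, there are a nonempty set $J$ of demands, a nonempty cover $Y\subset U$ of $J$, and a map $\varphi:Y\to J$ with the following properties. Each $b\in Y$ belongs to a member of $\F_{\varphi(b)}$, and $|\varphi^{-1}(j)|\leq\omega_j$ for each $j\in J$.
\end{lemma}

\begin{proof}
There is at least one input demand. Otherwise no edge of any $\E_k$ has its tail in $U$, and the mass at a vertex of $U$ could never decrease.

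We claim that $\kappa(J)\leq\omega(J)$ for some nonempty $J$. Suppose not. We construct a set $A\subset U$, consisting of one vertex $a_k$ for each input demand $k$, to which Lemma \ref{barrier} applies with $W=U\setminus A$.

Under Rule 1, Theorem \ref{hax} gives pairwise disjoint representatives of all the demands. Let the representative of $k$ be $\{a_k,b_k\}\cap U$, where $(a_k,b_k)\in\E_k$ and $a_k\in U$. The vertex $b_k$ differs from $a_k$, and it lies in $X$ or in the representative of $k$. So $b_k\notin A$, which gives condition 1). The representative of each vertex demand lies in $U\setminus A$, which gives condition 2).

Under Rule 2, all members are singletons, so $\kappa(J)$ is the size of their union over $J$. Hall's theorem gives pairwise disjoint sets $K_j\subset\bigcup\F_j$ with $|K_j|=\omega_j$. For each input demand $k$ and each $a\in K_k$, fix a vertex $b(a)\in N_k(a)$. Choose the vertices $a_k\in K_k$ uniformly and independently. Conditionally on $a_k$, the vertex $b(a_k)$ differs from $a_k$ and lies in at most one set $K_j$. It therefore belongs to $A$ with probability at most $1/(m+1)$. There are at most $m$ input demands, so for some outcome $b(a_k)\notin A$ for every $k$. This gives condition 1). Condition 2) holds because $K_{(v,k)}\subset U\setminus A$.

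In both cases Lemma \ref{barrier} contradicts global controllability, and the claim follows.

Let $J$ be inclusion-minimal among the nonempty sets with $\kappa(J)\leq\omega(J)$, and let $Y\subset U$ be a smallest cover of $J$. It is nonempty because the families are nonempty. For a nonempty set $Y'\subset Y$, let $J'$ consist of those $j\in J$ for which some member of $\F_j$ meets $Y'$. Then $Y\setminus Y'$ covers $J\setminus J'$, and $J'\neq\emptyset$ because $Y$ is smallest. The minimality of $J$ gives
\[
|Y|-|Y'|\geq\kappa(J\setminus J')\geq\omega(J)-\omega(J'),
\]
which also holds trivially if $J'=J$. Since $|Y|\leq\omega(J)$, we get $|Y'|\leq\omega(J')$. Hall's theorem, applied with $\omega_j$ copies of each $j\in J$, now gives $\varphi$.
\end{proof}

\begin{proposition}\label{lower}
If $\G$ has a globally controllable input family of size $m$, then it has a $(6m,3m)$-schedule and an $(m(m+1),m)$-schedule.
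\end{proposition}

\begin{proof}
Fix one of the two rules, and let $c\in\{3,1\}$ be its weight for vertex demands. Start with $X_0=\emptyset$. As long as $X_n\neq\V$, let $J_n$, $Y_n$, and $\varphi_n$ be given by Lemma \ref{step} for $X_n$, and put $X_{n+1}=X_n\cup Y_n$. The sets $Y_n$ partition $\V$, so every vertex is assigned to a demand at exactly one step. The sets $I(X_n)$ increase with $n$. After the process has ended, renumber the inputs so that each $I(X_n)$ is an initial segment of $\{1,\dots,m\}$.

We first count how often a demand can occur in the sets $J_n$. If $(v,k)\in J_n$, then $N_k(v)\subset X_{n+1}$, because $Y_n$ is a cover. So a vertex demand occurs at most once. Under Rule 2, $k\in J_n$ implies $k\in I(X_{n+1})$, so an input demand also occurs at most once. Under Rule 1, $k\in J_n$ implies that every edge of $\E_k$ with its tail outside $X_{n+1}$ has its head in $X_{n+1}$. At all later steps, $\F_k$ then consists of the remaining tails as singletons. A second occurrence absorbs all of these tails, so an input demand occurs at most twice.

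Take as seeds the vertices assigned to input demands. There are at most $6m$ of them under Rule 1, and at most $m(m+1)$ under Rule 2. At most $c$ vertices are assigned to a given vertex demand $(v,k)$, and they lie in $N_k(v)$. Give them the parent $v$ and distinct times in
\[
\{c(k-1)+1,\dots,ck\}.
\]
All times are at most $cm$, and vertices with the same parent have distinct times.

It remains to check that such a parent $v$ satisfies $\tau(v)\leq c(k-1)$. This is clear if $v$ is a seed. Otherwise, $v$ was assigned at some step $n$ to a vertex demand $(v',k')$, where $k'\in I(X_n)$. Since $v\notin X_n$ and $v$ is the tail of an edge of $\E_k$, we have $k\notin I(X_n)$. Hence $k'<k$, and $\tau(v)\leq ck'\leq c(k-1)$.
\end{proof}

We can now answer Problem \ref{prob}.

\begin{theorem}\label{main}
Let $\G$ be a strongly connected directed graph with $M\geq2$ vertices. Then
\begin{equation}\label{eq:main}
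\tfrac19\,\beta(\G)\leq m^*(\G)\leq\min\{4\beta(\G),M\}.
\end{equation}
More precisely, there is a family of at most $\min\{4\beta(\G),M\}$ inputs for which switching controls steer \eqref{eq:sys} from every point of $\PV$ to every point of $\iPV$ in every time $T>0$. Moreover,
\begin{equation}\label{eq:log}
m^*(\G)\geq\log_2M-2\log_2(1+\log_2M),
\end{equation}
while $m^*(\G)\leq\lceil\log_2M\rceil+2$ if $\G$ is a complete graph or a bidirected hypercube.
\end{theorem}

\begin{proof}
The upper bounds and the statement on switching controls follow from Propositions \ref{exact} and \ref{upper}. Let $m=m^*(\G)$. The first schedule in Proposition \ref{lower} gives $\beta(\G)\leq9m$. The second schedule and \eqref{eq:double} give
\begin{equation}\label{eq:count}
M\leq m(m+1)2^m .
\end{equation}
If $m>\log_2M$, then \eqref{eq:log} is immediate. Otherwise $m(m+1)\leq(1+\log_2M)^2$, and \eqref{eq:log} follows from \eqref{eq:count}.
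\end{proof}

Every control for \eqref{eq:sys} produces nonnegative rates $u_e$, so Theorem \ref{main} contains the global controllability theorem of \cite{part1}. The restriction to strictly positive targets is necessary, as was observed there: under integrable rates, a positive coordinate stays positive.

\begin{remark}
The lower bounds also hold if one asks only that the reachable set from each interior point be dense, with no limit on the time. Both obstructions used in the proof of Lemma \ref{step} exclude this weaker property. The upper bounds remain valid if the edges in each input are given arbitrary positive weights, since releases and flushes are still available.
\end{remark}

\begin{remark}
The trajectories that we construct may travel far even when $\x^0$ is close to $\y$. Theorem \ref{main} gives no bound on the number of switches or on the amplitude of the inputs.
\end{remark}

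\section{COMPUTATIONAL METHOD FOR INPUT DESIGN}

Once a schedule is given, the proof of Proposition \ref{upper} builds the input family in polynomial time. A good schedule can be found with the algorithm of Elkin and Kortsarz \cite{elkin}. Given a directed graph on $n$ vertices and a vertex from which all others are reachable, it computes in polynomial time a schedule with that single seed whose number of rounds is within a factor $O(\log n)$ of the minimum.

\begin{proposition}
For every strongly connected $\G$, a globally controllable input family of size $O(m^*(\G)\log M)$ can be computed in polynomial time.
\end{proposition}

\begin{proof}
Add to $\G$ a vertex $*$ with an edge to every vertex of $\V$. The vertex $*$ can inform the enlarged graph in $\beta(\G)$ rounds, by first calling the seeds of an optimal schedule. The algorithm of \cite{elkin} therefore returns a schedule from $*$ with $R=O(\beta(\G)\log M)$ rounds. Delete $*$ and make its children the seeds. This gives an $(R,R)$-schedule on $\G$. Proposition \ref{upper} turns it into a family of fewer than $6R$ inputs, and $\beta(\G)\leq9m^*(\G)$ by \eqref{eq:main}.
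\end{proof}

This procedure computes the matrices $\Q_k$. It does not compute the switching times for a particular target.

\section{EXAMPLES}

\subsection{Complete graphs and stars}

On complete graphs and hypercubes, Theorem \ref{main} gives $m^*=(1+o(1))\log_2M$. For instance, the complete graph with $1024$ vertices has more than a million edges. Twelve inputs make it globally controllable, and by \eqref{eq:count} five do not.

A small diameter is not enough for such a saving. In the bidirected star, each leaf is a seed or is called by the center, so every $(s,r)$-schedule has $s+r\geq M-1$. Hence $(M-1)/9\leq m^*\leq M$.

\subsection{Graphs of bounded out-degree}

Let $\gamma_j$ be the least size of a set from which every vertex can be reached by a path of length at most $j$, and let
\[
b(\G)=\min_{j\geq0}\,(j+\gamma_j).
\]
For bidirected graphs, this quantity is closely related to the burning number of Bonato, Janssen, and Roshanbin \cite{burning}. An $(s,r)$-schedule gives $\gamma_r\leq s$, so $b(\G)\leq\beta(\G)$. If all out-degrees are at most $\Delta$, then each level of a breadth-first forest can be informed in $\Delta$ rounds, so $\beta(\G)\leq\Delta\,b(\G)$. Therefore
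\[
\tfrac19\,b(\G)\leq m^*(\G)\leq4\Delta\,b(\G).
\]

Every strongly connected graph satisfies $\gamma_j\leq1+M/(j+1)$. To see this, take a spanning tree directed away from a root. While its depth exceeds $j$, select the $j$th ancestor of a deepest vertex and delete the subtree of that ancestor, which has at least $j+1$ vertices. Finally select the root. Taking $j+1=\lceil\sqrt M\rceil$ gives
\[
m^*(\G)\leq8\Delta\lceil\sqrt M\rceil .
\]
On the directed cycle, $\gamma_j\geq M/(j+1)$, so $m^*=\Theta(\sqrt M)$.

On the bidirected grid $\{1,\dots,n\}^d$, counting the vertices of a ball gives $\gamma_j\geq M/(2j+1)^d$. A partition into boxes of side at most $j$ gives $\gamma_{dj}\leq\lceil n/j\rceil^d$. For fixed $d$, it follows that $m^*=\Theta(M^{1/(d+1)})$. In particular, on a square domain divided into $M$ cells, the number of inputs that is necessary and sufficient has order $M^{1/3}$.

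\section{CONCLUSION}

We have shown that the forward equation on a strongly connected graph remains small-time globally controllable to strictly positive targets when its rates share a suitably designed family of nonnegative inputs. The least size of such a family is within absolute constant factors of the broadcast parameter $\beta(\G)$. It is never less than $(1-o(1))\log_2M$, and complete graphs and hypercubes attain this value asymptotically.

We have not optimized the constants in \eqref{eq:main}, and we do not know whether the $\log\log M$ term in \eqref{eq:log} can be removed. It would also be useful to quantify how the number of switches and the control effort grow as the number of inputs decreases toward $m^*(\G)$.

\begin{thebibliography}{99}

\bibitem{aharoni} R. Aharoni and N. Linial. Minimal non-two-colorable hypergraphs and minimal unsatisfiable formulas. \emph{J. Combin. Theory Ser. A}, 43:196--204, 1986.

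\bibitem{berman} S. Berman, \'A. Hal\'asz, M. A. Hsieh, and V. Kumar. Optimized stochastic policies for task allocation in swarms of robots. \emph{IEEE Trans. Robotics}, 25(4):927--937, 2009.

\bibitem{part2} S. Biswal, K. Elamvazhuthi, and S. Berman. Mean-field controllability and decentralized stabilization of Markov chains, Part II: Asymptotic controllability and polynomial feedbacks. arXiv:1703.08515, 2017.

\bibitem{burning} A. Bonato, J. Janssen, and E. Roshanbin. How to burn a graph. \emph{Internet Mathematics}, 12:85--100, 2016.

\bibitem{cannarsa} D. Cannarsa and M. Sigalotti. Approximately controllable finite-dimensional bilinear systems are controllable. arXiv:2104.03375, 2021.

\bibitem{automatica} K. Elamvazhuthi, S. Biswal, and S. Berman. Controllability and decentralized stabilization of the Kolmogorov forward equation for Markov chains. \emph{Automatica}, 124, 2021.

\bibitem{part1} K. Elamvazhuthi, V. Deshmukh, M. Kawski, and S. Berman. Mean-field controllability and decentralized stabilization of Markov chains, Part I: Global controllability and rational feedbacks. arXiv:1703.08243, 2017.

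\bibitem{adr} K. Elamvazhuthi, H. Kuiper, M. Kawski, and S. Berman. Bilinear controllability of a class of advection-diffusion-reaction systems. \emph{IEEE Trans. Automatic Control}, 64(6), 2019. arXiv:1711.01696.

\bibitem{elkin} M. Elkin and G. Kortsarz. A combinatorial logarithmic approximation algorithm for the directed telephone broadcast problem. \emph{SIAM J. Comput.}, 35(3):672--689, 2005.

\bibitem{bobadilla} A. Fern\'andez de Bobadilla, M. Hontarenko, G. M\"uller-Rigat, and K. \.Zyczkowski. Reachable sets under Kolmogorov dynamics in the probability simplex. arXiv:2609.38382, 2026.

\bibitem{haxell} P. E. Haxell. A condition for matchability in hypergraphs. \emph{Graphs and Combinatorics}, 11:245--248, 1995.

\bibitem{survey} S. M. Hedetniemi, S. T. Hedetniemi, and A. L. Liestman. A survey of gossiping and broadcasting in communication networks. \emph{Networks}, 18:319--349, 1988.

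\bibitem{krener} A. J. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. \emph{SIAM J. Control}, 12(1):43--52, 1974.

\bibitem{tsopelakos} A. Tsopelakos, M.-A. Belabbas, and B. Gharesifard. Classification of the structurally controllable zero-patterns for driftless bilinear control systems. \emph{IEEE Trans. Control of Network Systems}, 6(1), 2019.

\bibitem{zhangli} W. Zhang and J.-S. Li. Analyzing controllability of bilinear systems on symmetric groups: Mapping Lie brackets to permutations. arXiv:1708.02332, 2017.

\end{thebibliography}
\end{document}
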